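# A Dichotomy for Boolean Conjunctive Queries with Interval Joins and Additive Inequalities on Separate Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries over temporal and spatial data equate points, locate points in intervals, intersect intervals, and compare sums of attributes. Abo Khamis, Chichirim, Kormpa and Olteanu showed that Boolean queries with intersection joins alone are equivalent to disjunctions of queries with equality joins, and that iota-acyclicity marks the near-linear-time ones. They left open the classification of queries that mix equality, membership and intersection joins.

We settle this problem, and we also admit any number of additive inequalities over any number of relations. We assume that each column takes part in one join or inequality, and that relation symbols taking part in inequalities are not repeated. We define kappa-acyclicity, which generalises both alpha- and iota-acyclicity. Kappa-acyclic queries have near-linear data complexity. Every other query is at least as hard as some Boolean Loomis–Whitney query, so it has no near-linear algorithm under the hypothesis already needed for equality joins.

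For queries without inequalities, we also extend the equivalence with equality joins to membership joins and self-joins. For the self-join-free ones, we characterise kappa-acyclicity by a condition on Berge cycles that can be tested in polynomial time.

## 1 Introduction

Intersection joins rarely occur alone. A temporal query that intersects validity periods typically also matches keys, places timestamps in periods, and requires one event to precede another or a total duration to meet a budget.

This paper determines which Boolean queries with these predicates can be decided in *near-linear* time, that is, in time $\tilde O(N)=O(N\,\mathrm{polylog}\,N)$ on databases of size $N$. Our starting point is the work of Abo Khamis, Chichirim, Kormpa and Olteanu [1] on self-join-free queries with intersection joins only. Such a query is equivalent to a finite family of queries with equality joins (EJ queries). It is near-linear if it is $\iota$-acyclic, and at least as hard as the triangle query otherwise. The conclusion of [1] asks for the corresponding classification when equality and membership joins are present.

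We allow these three joins together with *additive inequalities* $w_1+\dots+w_r\le 0$, whose terms come from different atoms. As in [1], each column serves one predicate. Self-joins are allowed, except on relations that take part in inequalities. Our main result, Theorem 6.5, is the following.

> If such a query is $\kappa$-acyclic, it can be decided in near-linear time. Otherwise, for some $k\ge3$, the Boolean Loomis–Whitney query $\mathrm{LW}_k$ reduces to it in near-linear time.

Both statements are unconditional. Hence $\kappa$-acyclicity is the exact boundary of near-linear time if and only if no $\mathrm{LW}_k$ is near-linear.

The proof relates three kinds of queries:

$$Q\quad\xleftrightarrow{\ \text{Theorem 4.3}\ }\quad \text{queries }F\in\tau(Q)\text{ without intervals}\quad\xleftarrow{\ \text{Theorem 5.2}\ }\quad \text{EJ queries }F^\circ .$$

The first step adapts the reductions of [1]. The new tool is the *cycle closure* $F^\circ$. One inequality cannot force two atoms to agree on a value, but a cycle of inequalities and equalities can. The closure has a fresh variable for every such cycle, and we show that $F$ can enforce all these variables at once.

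The central step shows that cycles are the only source of hardness. If $F^\circ$ is $\alpha$-acyclic, then a suitably extremal join tree of $F^\circ$ allows $F$ to be evaluated leaf by leaf (Theorem 5.4). For comparisons between two atoms, this evaluation is the algorithm of Wang and Yi [17]. Theorem 5.4 thus also gives, in our model, a converse to their sufficient condition.

We obtain three further results.

- Without inequalities, $Q$ is equivalent to a family of EJ queries at every exponent, even with membership joins and self-joins (Theorem 4.3). The ij-width bound of [1] extends to all our queries as an upper bound (Theorem 5.7).
- For self-join-free queries without inequalities, $\kappa$-acyclicity has a simple syntactic form that is testable in polynomial time (Theorem 6.3). This answers the question of [1].
- Self-join-free queries over points that bound a total weight of all their atoms may also have comparisons on shared columns. The dichotomy still holds for them (Theorem 7.1).

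The gain over [1] is in the class of queries. For self-join-free queries with intersection joins only, our exponents are those of [1].

### 1.1 Example: A Star with Two Comparisons

Brackets mark columns that store intervals. Consider

$$Q_\star=R([A],u)\wedge S([A],v)\wedge T([A],B)\wedge U(B,u',v')\wedge (u\le u')\wedge (v'\le v).$$

The joins on $A$ and $B$ form no Berge cycle. Nevertheless, $Q_\star$ expresses the triangle query $E_1(x,z)\wedge E_2(x,y)\wedge E_3(y,z)$ over $\{0,\dots,n-1\}$. Set

$$
\begin{aligned}
R=S&=\{([xn+z,\,xn+z],\ z) : (x,z)\in E_1\},\\
T&=\{([xn,\,xn+n-1],\ y):(x,y)\in E_2\},\\
U&=\{(y,z',z'):(y,z')\in E_3\}.
\end{aligned}
$$

The intersection join makes $R$, $S$ and $T$ agree on $x$. It also makes $R$ and $S$ agree on $z$, which $T$ does not store. The two comparisons then say $z\le z'\le z$.

Now let $T$ store a point in column $A$, so that the join on $A$ becomes a membership join. For each tuple $(a,b)$ of $T$, find the least $u$ among the $R$-intervals containing $a$ and the greatest $v$ among the $S$-intervals containing $a$. Then ask one range query on $U$. This takes near-linear time.

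The type of one column thus decides whether the comparisons are harmful. A classification has to treat intervals and inequalities together.

## 2 Related Work

**Equality joins.** Yannakakis's algorithm decides $\alpha$-acyclic EJ queries in linear time [18]. Every other self-join-free EJ query encodes some $\mathrm{LW}_k$, an argument due to Brault-Baron [7, 8]. General upper bounds come from PANDA [4] and from its combination with matrix multiplication [3].

The lower bound in [1] is stated under the 3SUM conjecture, which has since been refuted [5]. The hypothesis that exhaustive search is optimal for hypercliques is false as well [11]. We use neither. Our reductions need only the hypothesis that excludes near-linear time in the number of hyperedges. It is used, for example, in [9], and Fischer notes that his algorithm does not refute it [11].

**Interval joins.** The encoding of intervals by prefixes of bitstrings, in both directions, is from [1]. That paper also remarks that its forward reduction accommodates equality and membership joins. Section 4 is a modest extension of this construction, combined with the usual tagging argument for cores [12].

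**Inequality joins.** FAQ-AI [2] evaluates additive inequalities that lie in two adjacent bags of a decomposition. Tziavelis, Gatterbauer and Riedewald [16] turn comparisons between adjacent atoms into equalities. The closest algorithmic work is that of Wang and Yi [17]. They allow comparisons between distant atoms, provided the paths of the comparisons form a Berge-acyclic hypergraph on the edges of a join tree. Definition 5.3 and Lemma 5.5 adapt their condition and their algorithm to sums of any arity. To our knowledge, necessity of the condition was not known. Carmeli and Tziavelis [9] classify queries with a single predicate $x\le\min X$, and note that no dichotomy is known for general conjunctions of comparisons.

Order constraints have been used to simulate equalities in hardness proofs for particular problems [14, 15]. Packing several equalities into the digits of a sum is familiar from the reduction of triangle detection to 3SUM [13]. Theorem 5.2 applies these two devices to all cycles of an arbitrary query.

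## 3 Preliminaries

The appendices contain all proofs not given in the main body.

*Queries.* Each column of a relation symbol is a *point*, *interval* or *weight* column. Point and weight columns store real numbers. Interval columns store closed bounded intervals.

**Definition 3.1 (Queries).** A query has a non-empty set $\mathcal E$ of atoms, a set of variables, and a set of inequalities. An atom is a relation symbol whose point and interval columns are labelled by distinct variables, and whose weight columns are labelled by distinct inequalities. A symbol that has a weight column occurs in only one atom. We write $\mathcal E_X$ and $\mathcal E_s$ for the non-empty sets of atoms containing the variable $X$ and the inequality $s$.

A *solution* consists of a tuple $t_e$ from the relation of each atom $e$ and a real number $\nu(X)$ for each variable $X$, such that:

- $t_e(X)=\nu(X)$ in every point column;
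- $\nu(X)\in t_e(X)$ in every interval column;
- $\sum_{e\in\mathcal E_s}t_e(s)\le0$ for every inequality $s$.

The query is true if it has a solution. It is *flat* if it has no interval columns and no repeated symbols. An *EJ query* is a flat query without inequalities.

A variable expresses an equality, intersection or membership join according as it labels point columns, interval columns, or both. A comparison $u\le u'$ is an inequality with weights $u$ and $-u'$. A term $\theta(X)$ of an FAQ-AI inequality, with $\theta$ given as an input table, is an extra atom with a point column $X$ and one weight column. Two columns are never required to hold the same value, and our lower bounds use this freedom.

*Reductions.* Queries are fixed. Arithmetic and comparisons take unit time, and all our reductions keep $O(\log N)$-bit integers at $O(\log N)$ bits. We write $Q\preceq Q'$ if there is a near-linear many-one reduction from $Q$ to $Q'$. A query $Q$ is *equivalent* to a finite family of queries if:

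- every member reduces to $Q$; and
- a database for $Q$ can be turned in near-linear time into one database per member, so that $Q$ is true exactly when some member is.

In that case, for every $c\ge1$, $Q$ is decidable in time $\tilde O(N^c)$ exactly when all members are.

*Acyclicity.* A *join tree* is a tree on the atoms in which each $\mathcal E_X$ is connected. Inequalities play no role in this definition. A query, or its hypergraph, is $\alpha$-acyclic if it has a join tree. Two variables are *adjacent* if they share an atom.

**Property 3.2 ([6, 8]).** The following are equivalent for a hypergraph.

1. It is not $\alpha$-acyclic.
2. Its adjacency graph has a chordless cycle of length at least four, or a clique contained in no atom.
3. It has a *witness*: a set $S$ of at least three variables such that the maximal sets among the traces $e\cap S$ are either the edges of a cycle through all of $S$, or all subsets of $S$ of size $|S|-1$.

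For $k\ge 3$, $\mathrm{LW}_k$ is the EJ query with $k$ variables and one atom on every $k-1$ of them. In particular, $\mathrm{LW}_3$ is the triangle query.

## 4 From Intervals to Equalities

We first remove self-joins and then intervals. Neither step changes the inequalities.

An *endomorphism* of $Q$ is a map on its variables that sends every atom to an atom, with the inequality labels unchanged. A *core* is an image of $Q$ under an endomorphism with the fewest atoms. Let $Q^{\rm sf}$ be a core in which each atom has been given its own relation symbol. If $Q$ is self-join-free, we take $Q^{\rm sf}=Q$.

**Lemma 4.1.** $Q\preceq Q^{\rm sf}$ and $Q^{\rm sf}\preceq Q$.

**Definition 4.2 (Flattening).** For each variable $X$ of $Q^{\rm sf}$, let $P_X$ be the set of atoms in which $X$ labels a point column. Choose an order $e_1,\dots,e_k$ of the other atoms containing $X$. Replace $X$ by the point variables $X_1,\dots,X_i$ in $e_i$, and by $X_1,\dots,X_{k+1}$ in every atom of $P_X$. The set $\tau(Q)$ consists of the flat queries obtained from all choices of orders.

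**Theorem 4.3 (Equivalence).** Every query $Q$ as in Definition 3.1 is equivalent to $\tau(Q)$. If $Q$ has no inequalities, then $\tau(Q)$ consists of EJ queries.

For self-join-free queries with intersection joins only, these are the two reductions of [1, Theorems 4.13 and 5.2].

## 5 From Equalities to Inequalities: The Cycle Closure

In this section, $F$ is a flat query. Its *incidence graph* joins each atom to its variables and to its inequalities. All cycles are simple.

### 5.1 What Inequalities Can Enforce

**Definition 5.1 (Cycle Closure).** The *reach* of a cycle $C$ of the incidence graph is the set of atoms that lie on $C$ or contain a variable that lies on $C$. The *closure* $F^\circ$ is the EJ query obtained from $F$ in two steps:

1. For each cycle $C$ through at least one inequality, add a fresh variable $Z_C$ to the atoms in the reach of $C$.
2. Delete all weight columns.

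Variables and inequalities are treated differently for a reason. A value sent through a variable must be stored by every atom containing that variable. A value sent through an inequality involves only two of its atoms, since the others can contribute zero.

**Theorem 5.2 (Closure Reduction).** $F^\circ\preceq F$ for every flat query $F$.

For example, flatten $Q_\star$ using the order $T,R,S$ for $A$. Then $A_1$ occurs in $T,R,S$, and $A_2$ occurs in $R,S$. The cycle $C$ through $A_2$ and the two comparisons has reach $\{R,S,U\}$. So $A_1$, $B$ and $Z_C$ form a triangle in the closure. They play the roles of $x$, $y$ and $z$ in Section 1.1.

### 5.2 Untangled Join Trees

The *branches* of a tree $\mathcal T$ at a node $v$ are the components of $\mathcal T-v$.

**Definition 5.3 (Untangled Join Tree).** Let $\mathcal T$ be a join tree of $F$. For an atom $v$, let $L_v$ be the bipartite graph that joins a branch $B$ at $v$ to an inequality $s$ whenever $B\cap\mathcal E_s\neq\emptyset$. The tree $\mathcal T$ is *untangled* if every $L_v$ is a forest.

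**Theorem 5.4 (Untangling).** A flat query $F$ has an untangled join tree if and only if $F^\circ$ is $\alpha$-acyclic.

The difficulty is that a cycle in $L_v$ need not come from a cycle of the query that avoids $v$ and its variables. It may enter and leave a branch at atoms that are connected only through such variables. We rule this out by choosing a join tree of $F^\circ$ that minimises the total size of the subtrees spanned by the inequalities.

**Lemma 5.5.** A flat query with an untangled join tree can be decided in near-linear time.

### 5.3 Complexity of General Queries

Lemma 5.5 also gives an upper bound for cyclic queries, following the pattern of [2]. Let $\mathcal H_F$ be the hypergraph whose vertices are the variables and the weight columns $(e,s)$ of $F$, with one hyperedge per atom.

Take a tree decomposition of $\mathcal H_F$, and place each weight column at one node whose bag contains it. This defines a flat query with one atom per node. The variables of that atom are the vertices in its bag. It takes part in $s$ if some column $(e,s)$ is placed there, and its weight is then the sum of these columns. Call the decomposition *untangled* if, for some placement, its tree is untangled for this query. The decomposition with a single bag is always untangled.

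**Definition 5.6 (Width).** Let
$$w(Q)=\max_{F\in\tau(Q)}\ \max_h\ \min_{\mathcal D}\ \max_{\text{bags }B\text{ of }\mathcal D}h(B).$$
Here $h$ ranges over the polymatroids that are at most one on each hyperedge of $\mathcal H_F$, and $\mathcal D$ ranges over the untangled decompositions.

**Theorem 5.7.** Every query $Q$ as in Definition 3.1 can be decided in time $\tilde O(N+N^{w(Q)})$.

Without inequalities, all decompositions are untangled. So $w$ is the ij-width on the queries of [1], and Theorem 5.7 contains [1, Theorem 4.15].

**Remark 5.8.** We do not claim that $F\preceq F^\circ$ when the closure is cyclic. Let $F$ have three atoms, no variables, and two inequalities that each contain all three atoms. Its closure is the triangle query. With tuples $(x,-x)$, however, $F$ is 3SUM. A reduction from $F$ to $F^\circ$ would solve 3SUM in time $\tilde O(N^{3/2})$, far below the known bounds.

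## 6 Kappa-Acyclicity

We now combine the two constructions.

**Definition 6.1 (Kappa-Acyclic Query).** A query $Q$ is *$\kappa$-acyclic* if $F^\circ$ is $\alpha$-acyclic for every $F\in\tau(Q)$. By Theorem 5.4, this means that every $F\in\tau(Q)$ has an untangled join tree.

This is a decidable property of the query alone. For the three joins in the question of [1], it can be read off the query directly.

A *Berge cycle* of length $k$ consists of distinct atoms $e_1,\dots,e_k$ and distinct variables $X^1,\dots,X^k$ such that $e_i$ contains $X^{i-1}$ and $X^i$, with indices modulo $k$. The *point hypergraph* of $Q$ is obtained by deleting all interval columns.

**Definition 6.2 (Pinned Cycle).** A Berge cycle is *pinned* if one of the following holds:

- some atom of $Q$ has three of the cycle's variables in point columns;
- some $e_i$ has a variable of the cycle other than $X^{i-1}$ and $X^i$ in a point column.

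**Theorem 6.3 (Characterisation for Three Joins).** A self-join-free query without inequalities is $\kappa$-acyclic if and only if its point hypergraph is $\alpha$-acyclic and all its Berge cycles of length at least three are pinned. This can be tested in time polynomial in the size of the query.

If all columns store intervals, no cycle is pinned, and we recover $\iota$-acyclicity [1, Theorem 6.3]. For EJ queries, Definition 6.1 is $\alpha$-acyclicity.

**Example 6.4.** The query $R(A,B,C)\wedge S([A],[B])\wedge T([B],[C])\wedge U([A],[C])$ is $\kappa$-acyclic, since $R$ pins every cycle of length three. With $R(A,B,[C])$ in place of its first atom, the cycle through $S,T,U$ is not pinned. ∎

**Theorem 6.5 (Kappa-Acyclicity Dichotomy).** Let $Q$ be a query with equality, membership and intersection joins and additive inequalities, as in Definition 3.1.

1. If $Q$ is $\kappa$-acyclic, then $Q$ can be decided in time $O(N\,\mathrm{polylog}\,N)$.
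2. If $Q$ is not $\kappa$-acyclic, then $\mathrm{LW}_k\preceq Q$ for some $k\ge3$.

Hence, if no $\mathrm{LW}_k$ is near-linear, then $Q$ is near-linear exactly when it is $\kappa$-acyclic.

The hypothesis in the last sentence cannot be weakened, because each $\mathrm{LW}_k$ is itself a query that is not $\kappa$-acyclic. In the setting of Theorem 6.3, an unpinned cycle of length at least three gives $k=3$, as in [1].

## 7 Comparisons on Shared Columns

In one common setting, a column may take part in many comparisons. A *threshold query* is a flat query $F$ in which some inequality $s_0$ contains every atom. This covers the decision version of finding an answer of minimum total weight.

Let $\Gamma$ be a directed acyclic graph on the variables of $F$. Each arc $X\to Y$ demands either $X<Y$ or $X\le Y$. The query $F\wedge\Gamma$ asks for a solution of $F$ that meets these demands.

Let $K$ be a weakly connected component of $\Gamma$ with at least one arc. A *split* of $K$ is a partition into non-empty sets $K_0,K_1$ with no arc from $K_1$ to $K_0$. One exists because $\Gamma$ is acyclic. To *apply* a split, add a fresh variable to all atoms that contain a variable of $K$, and delete the arcs from $K_0$ to $K_1$. At least one arc is deleted. Applying splits in all possible ways until no arc remains gives a finite set $\tau(F,\Gamma)$ of flat queries.

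**Theorem 7.1.** For a threshold query $F$ and an acyclic comparison graph $\Gamma$, the query $F\wedge\Gamma$ is equivalent to $\tau(F,\Gamma)$. It is near-linear if all members of $\tau(F,\Gamma)$ are $\kappa$-acyclic. Otherwise, some $\mathrm{LW}_k$ reduces to it.

If $s_0$ is the only additive inequality, every join tree is untangled. The condition then says that all members are $\alpha$-acyclic.

## 8 Conclusion and Future Work

For the queries of Definition 3.1, $\kappa$-acyclicity separates near-linear evaluation from Loomis–Whitney hardness. Intervals contribute nested equalities, and inequalities contribute one equality per cycle. Nothing else affects this boundary.

Two questions remain. The first is the classification of comparisons on shared columns when there is no bound on the total weight. The second is whether $\kappa$-acyclicity of self-join-free queries can be tested in polynomial time when intervals and inequalities occur together.

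## A Details for Section 4

### A.1 Proof of Lemma 4.1

Let the core $K$ be the image of the endomorphism $f$. An atom with a weight column is the only atom with its symbol, so every endomorphism fixes it. A solution $(t,\nu)$ of $K$ therefore gives the solution $((t_{f(e)})_e,\nu\circ f)$ of $Q$. A solution of $Q$ restricts to one of $K$. So $Q$ and $K$ agree on every database, and copying relations gives $Q\preceq Q^{\rm sf}$.

Conversely, take a database for $Q^{\rm sf}$. Translate the points and intervals of each variable $X$ into a window $W_X\subset\mathbb R$, with the windows pairwise disjoint. Give each symbol of $K$ the union of the relations of its atoms. Every solution of $Q^{\rm sf}$ gives one of $K$.

Given a solution $(t,\nu)$ of $K$, define $\pi$ by $\nu(X)\in W_{\pi(X)}$. The tuple $t_e$ came from an atom with the same symbol as $e$, and the windows show that this atom is $\pi(e)$. So $\pi$ is an endomorphism of $K$. It is onto the atoms of $K$, since otherwise $\pi\circ f$ would have a smaller image. Hence $\pi$ permutes the atoms and the variables. Assign $t_e$ to $\pi(e)$ and $\nu(X)$ to $\pi(X)$. Atoms with weights keep their tuples, so this is a solution of $Q^{\rm sf}$. ∎

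### A.2 Proof of Theorem 4.3

By Lemma 4.1, we may assume that $Q$ is self-join-free. We identify $L$-bit strings with integers. For a string $u$ of length at most $L$, let $\mathrm{seg}(u)$ be the range of $L$-bit strings with prefix $u$.

*Forward.* Replace points and endpoints by their ranks, written with $L=O(\log N)$ bits. In a solution, $\nu(X)$ can be taken to be a rank: it is either a stored point or can be moved to the largest left endpoint.

Every range of ranks is a union of $O(L)$ ranges $\mathrm{seg}(u)$. Replace each tuple by one copy for each choice of such a string $u$ in each of its interval columns. A point is represented by its full string.

The join on $X$ now says that the strings $u_e$, for $e\in\mathcal E_X$, are prefixes of one $L$-bit string. Sorting by length shows that this holds exactly when there are an order $e_1,\dots,e_k$ and possibly empty strings $x_1,\dots,x_{k+1}$ with
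$$u_{e_i}=x_1\cdots x_i\quad(1\le i\le k),\qquad u_e=x_1\cdots x_{k+1}\quad(e\in P_X).$$
For each choice of orders, replace $u_{e_i}$ by all its divisions into $i$ pieces, and each point by all its divisions into $k+1$ pieces. Encode strings injectively as numbers, and keep the weights. Each tuple yields $L^{O(1)}$ tuples. By the displayed condition, $Q$ is true exactly when some member of $\tau(Q)$ is true on its database.

*Backward.* Take a database for $F\in\tau(Q)$, and rename its point values as strings of a common length $b=O(\log N)$. For a variable $X$ with order $e_1,\dots,e_k$, use $L=(k+1)b$. In $e_i$, replace $(x_1,\dots,x_i)$ by the interval spanned by $\mathrm{seg}(x_1\cdots x_i)$. In the atoms of $P_X$, replace $(x_1,\dots,x_{k+1})$ by the point $x_1\cdots x_{k+1}$. Keep the weights.

The new tuples join on $X$ exactly when their strings are prefixes of one string. All pieces have length $b$, so this happens exactly when the original tuples agree on every $X_i$. ∎

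## B Details for Section 5

### B.1 Proof of Theorem 5.2

Take a database for $F^\circ$ and rename its values into $\{0,\dots,n-1\}$, where $2\le n=O(N)$. Let $C_1,\dots,C_m$ be the cycles through inequalities, and write $Z_j$ for $Z_{C_j}$. Orient each cycle. Let $\epsilon_j(e,s)$ be $+1$ if $e$ immediately precedes $s$ on $C_j$, $-1$ if $e$ immediately follows $s$ on $C_j$, and $0$ otherwise.

Map each tuple $t$ of an atom $e$ of $F^\circ$ to the tuple $t'$ with
$$t'(X)=\big(t(X),\,(t(Z_j))_{j:\,X\text{ on }C_j}\big),\qquad t'(s)=\sum_{j:\,\epsilon_j(e,s)\ne0}\epsilon_j(e,s)\,n^{m-j}\,t(Z_j).$$
The vector $t'(X)$ is encoded as an integer. By the definition of reach, each $Z_j$ used here occurs in $e$.

Choose one tuple $t_e$ for each atom. If $C_j$ passes through $e,s,e'$ in this order, put $\delta_j(s)=t_e(Z_j)-t_{e'}(Z_j)$. If $s$ is not on $C_j$, put $\delta_j(s)=0$. Then
$$\sum_{e\in\mathcal E_s}t'_e(s)=\sum_{j=1}^m n^{m-j}\delta_j(s).\tag{1}$$

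If the $t_e$ form a solution of $F^\circ$, then the $t'_e$ agree on all variables and every sum (1) is zero. So they form a solution of $F$.

Conversely, take a solution of $F$, and let $t_e$ be any preimages of its tuples. They agree on the variables of $F$. We show by induction on $j$ that they agree on $Z_j$.

By the induction hypothesis, $\delta_i(s)=0$ for all $i<j$ and all $s$. The terms of (1) with $i>j$ have total absolute value at most
$$(n-1)\sum_{i>j}n^{m-i}=n^{m-j}-1.$$
Since (1) is at most zero, the integer $\delta_j(s)$ is at most zero, for every $s$.

Now follow $C_j$. The value of $Z_j$ does not decrease across an inequality. It stays the same across a variable $X$, because it is part of $t'(X)$. It is therefore constant on the atoms of $C_j$. Every other atom in the reach contains a variable of $C_j$, and so has the same value. Thus the $t_e$ form a solution of $F^\circ$. ∎

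### B.2 Proof of Theorem 5.4

**From an untangled tree to an acyclic closure.** Let $\mathcal T$ be an untangled join tree of $F$. Suppose that the reach of a cycle $C$ is disconnected in $\mathcal T$. Then there is an atom $v$ outside the reach such that the reach meets two branches at $v$.

No variable of $C$ occurs in $v$, so each of these variables has all its atoms in one branch. Hence the atoms on $C$ already meet two branches, and $C$ changes branch only at inequalities. Let $s$ be an inequality whose neighbours on $C$ lie in different branches $B$ and $B'$. The rest of $C$ gives a walk from $B$ to $B'$ in $L_v-s$. So $L_v$ has a cycle, a contradiction. Thus $\mathcal T$ is a join tree of $F^\circ$.

**From an acyclic closure to an untangled tree.** For a tree $\mathcal T$ on the atoms, let $\mathcal T(s)$ be the smallest subtree containing $\mathcal E_s$. Among the join trees of $F^\circ$, choose $\mathcal T$ to minimise
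$$\Phi(\mathcal T)=\sum_s\big(\text{number of edges of }\mathcal T(s)\big).$$
It is also a join tree of $F$. We show that it is untangled.

Fix an atom $v$ and root $\mathcal T$ at $v$. For a branch $B$, let $r_B$ be its atom adjacent to $v$. Let $G_B$ be the subgraph of the incidence graph formed by the atoms of $B$, their edges to inequalities, and their edges to variables that do not occur in $v$.

**Claim.** If an inequality has atoms both inside and outside $B$, then it is connected to $r_B$ in $G_B$.

*Proof of the claim.* Suppose that $s^*$ violates the claim. Let $U$ be the set of atoms in the component of $G_B$ that contains $s^*$, and let $W=B\setminus U$. Then $U\neq\emptyset$ and $r_B\in W$. No inequality has atoms in both $U$ and $W$.

Define $\mathcal T'$ by changing parents as follows:

- an atom of $U$ is attached to its nearest proper ancestor in $U\cup\{v\}$;
- an atom of $W$ is attached to its nearest proper ancestor in $W\cup\{v\}$;
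- all other atoms keep their parents.

Every new parent is an old proper ancestor, so $\mathcal T'$ is a tree.

We first check that $\mathcal T'$ is a join tree of $F^\circ$. Let $A$ be the set of atoms containing some variable of $F^\circ$. It is connected in $\mathcal T$.

- If $v\in A$, then $A$ contains all old ancestors of its members. It therefore contains their new parents, and is connected in $\mathcal T'$.
- If $A$ lies in a branch other than $B$, it is unaffected.
- Otherwise $A\subseteq B$. Then $A$ is either $\mathcal E_X$ for a variable $X$ of $F$ not in $v$, or the reach of a cycle whose atoms lie in $B$ and whose variables are not in $v$. In both cases $A$ lies in one component of $G_B$, so $A\subseteq U$ or $A\subseteq W$. All tree edges inside $U$ and inside $W$ survive. Hence $A$ remains connected.

We next compare the potentials. Contract in $\mathcal T$ the edge from each atom of $W$ to its parent. The result is the subtree $\mathcal T'-W$ of $\mathcal T'$. If $s$ has no atom in $W$, the image of $\mathcal T(s)$ under this contraction is a subtree containing $\mathcal E_s$. So $\mathcal T'(s)$ has no more edges than $\mathcal T(s)$. Exchanging $U$ and $W$ gives the same conclusion if $s$ has no atom in $U$. This covers all inequalities.

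Finally, $s^*$ has an atom in $U$, an atom outside $B$, and no atom in $W$. So $\mathcal T(s^*)$ contains the edge between $r_B$ and $v$, which is contracted. Hence $\Phi(\mathcal T')<\Phi(\mathcal T)$, a contradiction. This proves the claim.

Suppose now that $L_v$ has a cycle $B_1,s_1,\dots,B_k,s_k$, where $k\ge2$ and $s_0=s_k$. By the claim, $G_{B_i}$ contains a path $P_i$ from $s_{i-1}$ to $s_i$. Every edge of $P_i$ has its atom in $B_i$, so these paths are edge-disjoint. Together they form a closed trail, whose edges decompose into cycles.

Let $C$ be one of these cycles that uses an edge of $P_1$. Since $P_1$ is a path, $C$ also uses an edge of another $P_i$. So $C$ has atoms in two branches. It avoids $v$ and all variables of $v$. Each of its variables therefore lies within one branch, and $C$ must pass through an inequality.

Thus $Z_C$ is a variable of $F^\circ$ that occurs in two branches at $v$ but not in $v$. This is impossible in a join tree of $F^\circ$. ∎

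### B.3 Proof of Lemma 5.5

We use orthogonal range searching [10]. In any fixed dimension, $N$ weighted points can be preprocessed in time $\tilde O(N)$ so that emptiness of a query orthant, and the minimum weight in it, can be found in polylogarithmic time.

We argue by induction on the number of atoms. A query with one atom is decided by a scan. Otherwise, we first find a leaf $u$, with neighbour $p$, such that at most one inequality contains both $u$ and an atom outside $\{u,p\}$.

If there are two atoms, either one will do. If there are more, call a branch at an inner node $v$ *light* if at most one inequality meets both it and another branch at $v$. Delete from $L_v$ all inequalities of degree at most one. The remaining forest has at least two nodes, so it has two nodes of degree at most one. These must be branches, and they are light. Now start at an inner node and repeatedly step into a light branch other than the one just left. This walk ends with a step from some $p$ to a leaf $u$ such that $\{u\}$ is light at $p$, as required.

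Let $s^*$ be the exceptional inequality of $u$, if there is one. Call the other inequalities of $u$ *local*. Treat a missing weight as zero. For a tuple $t$ of $p$, consider the tuples $t'$ of $u$ that agree with $t$ on the common variables and satisfy $t'(s)\le-t(s)$ for all local $s$.

- If there is no such tuple, discard $t$.
- Otherwise, if $s^*$ exists, add the least value $t'(s^*)$ to $t(s^*)$, creating this column if necessary.

After grouping the tuples of $u$ by the common variables, this takes one range query per tuple of $p$. Then delete $u$ and its local inequalities.

The answer is unchanged. Every variable that $u$ shares with another atom occurs in $p$. Once $t$ is fixed, a compatible tuple of $u$ affects the rest of the query only through $s^*$, where the least weight is best.

The tree $\mathcal T-u$ is an untangled join tree of the new query. At $p$, one branch disappears. At any other node, $u$ and $p$ lay in the same branch, so moving $s^*$ from $u$ to $p$ adds no edge to $L_v$. No relation gains tuples, and the induction applies. ∎

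### B.4 Proof of Theorem 5.7

We use PANDA [4] in the following form. Fix a hypergraph and a non-empty family $\mathcal B$ of vertex sets. Let $c=\max_h\min_{B\in\mathcal B}h(B)$, where $h$ ranges over the polymatroids that are at most one on each hyperedge. In time $\tilde O(N+N^c)$, one can compute tables $(T_B)_{B\in\mathcal B}$ such that every tuple of the full join has its projection in $T_B$ for at least one $B\in\mathcal B$.

By Theorem 4.3, it suffices to decide each $F\in\tau(Q)$. Keep one untangled decomposition of $\mathcal H_F$ for each of the finitely many possible sets of bags. For every way of selecting one bag from each of these decompositions, run PANDA on the selected bags. For any $h$, the decomposition attaining the minimum in Definition 5.6 contributes a bag with $h(B)\le w(Q)$. So each run has $c\le w(Q)$. Let $T_B$ be the union of all tables computed for $B$.

For every tuple of the full join, some decomposition has all its projections in these tables. Otherwise, selecting a failing bag from each decomposition would contradict the guarantee for that selection.

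For each decomposition, filter each bag table by the atoms contained in the bag, and compute the weights placed at its node. Decide the resulting query by Lemma 5.5. Any solution of such a query gives a solution of $F$, and every solution of $F$ survives in at least one of them. ∎

## C Details for Section 6

### C.1 Proof of Theorem 6.3

A *thinning* of $Q$ is a hypergraph obtained by deleting some of its interval columns. As $Q$ has no inequalities, $F^\circ=F$ for every $F\in\tau(Q)$.

**Step 1: $Q$ is $\kappa$-acyclic exactly when all thinnings are $\alpha$-acyclic.** Given a thinning, order the interval columns of each variable $X$ so that the retained ones come last. Unless $X$ has disappeared, some copy $X_i$ then occurs in exactly the atoms that retain $X$. A join tree of this member of $\tau(Q)$ is therefore a join tree of the thinning.

Conversely, let $S$ be a witness for some $F\in\tau(Q)$. For any two distinct variables of a witness, some atom contains the first but not the second. The copies of one variable $X$ have nested sets of atoms, so $S$ contains at most one of them. For each copy in $S$, retain the original variable in exactly the atoms of that copy. These include $P_X$, so we obtain a thinning with a witness.

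**Step 2: the two conditions are necessary.** The point hypergraph is a thinning. Given an unpinned Berge cycle of length at least three, retain only the interval columns that the cycle uses. In this thinning, every atom contains at most two of the cycle's variables. The traces on these variables thus form a graph with a cycle. A shortest cycle of this graph is a witness.

**Step 3: the two conditions are sufficient.** Suppose that the point hypergraph is $\alpha$-acyclic but some thinning is not. Let $H_0$ be such a thinning with the fewest interval columns. It has at least one. Let $S$ be a witness for $H_0$.

Suppose that $|S|\ge4$ and the maximal traces are all subsets of size $|S|-1$. Then every pair in $S$ lies in at least two atoms. After deleting any one interval column, $S$ is still a clique contained in no atom. This contradicts the minimality of $H_0$.

So the maximal traces form a cycle, possibly a triangle. Choosing an atom for each of its edges gives a Berge cycle of length at least three. In $H_0$, every atom has at most two variables of $S$, and each chosen atom has exactly its own two. Since $H_0$ retains all point columns, this Berge cycle is not pinned.

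**Step 4: the test.** Choose distinct variables $X,Y,Z$, and for each of them two atoms that contain it. These choices define a thinning $H_1$:

- retain the interval columns of $X,Y,Z$ only in their chosen atoms;
- retain the interval columns of other variables exactly in the atoms that now do not contain $Y$.

There are polynomially many such thinnings, and $\alpha$-acyclicity is testable in polynomial time [6]. We accept if they and the point hypergraph are all $\alpha$-acyclic. By Step 1, every $\kappa$-acyclic query is accepted.

Suppose that $Q$ is not $\kappa$-acyclic but its point hypergraph is $\alpha$-acyclic. Take $H_0$, $S$ and the Berge cycle from Step 3. Let $X,Y,Z$ be consecutive on this cycle, and choose for each its two atoms on the cycle. Every occurrence of $X$, $Y$ or $Z$ in $H_1$ is also present in $H_0$. Every neighbour of $Y$ in $H_1$ is also a neighbour in $H_0$.

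If $|S|=3$, then $S$ is a clique of $H_1$ contained in no atom. If $|S|\ge4$, then $X$ and $Z$ are non-adjacent in $H_1$, and they are the only neighbours of $Y$ in $S$. The rest of the cycle survives in $H_1$, because its atoms do not contain $Y$. A shortest path from $X$ to $Z$ within $S\setminus\{Y\}$ therefore forms, with $Y$, a chordless cycle of length at least four. In both cases the test rejects. ∎

### C.2 Proof of Theorem 6.5

If $Q$ is $\kappa$-acyclic, each $F\in\tau(Q)$ has an untangled join tree by Theorem 5.4. Lemma 5.5 and Theorem 4.3 then give the algorithm.

Otherwise, some $F\in\tau(Q)$ has a closure with a witness $S$. Let $Q_S$ be the EJ query whose atoms are the maximal traces on $S$. It is a Loomis–Whitney query or a cycle query.

We have $Q_S\preceq F^\circ$ by the standard construction [7]. Make all variables outside $S$ constant. Give each atom $e$ the projection onto $e\cap S$ of the relation of a maximal trace containing $e\cap S$. The atoms with maximal traces then enforce $Q_S$, and the other atoms add no constraint.

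The query $\mathrm{LW}_3$ reduces to every longer cycle query by using identity relations on the extra edges. By Theorems 5.2 and 4.3, for some $k\ge3$,
$$\mathrm{LW}_k\preceq Q_S\preceq F^\circ\preceq F\preceq Q.$$

For an unpinned cycle in the setting of Theorem 6.3, Steps 1 and 2 above give a member of $\tau(Q)$ whose witness is a cycle. In that case we may take $k=3$. ∎

## D Details for Section 7

We prove Theorem 7.1. Fix a component $K$ of $\Gamma$ with an arc. It suffices to show that $F\wedge\Gamma$ is equivalent to the family obtained by applying one split of $K$. The members of this family are again threshold queries with acyclic comparison graphs. Induction on the number of arcs then gives the equivalence, and Theorem 6.5 gives the dichotomy. Let $Z$ be the fresh variable.

*Forward.* Replace all point values by their ranks in one common order, written with $L=O(\log N)$ bits. Fix a split $(K_0,K_1)$. In each atom that contains a variable of $K$, create tuples as follows.

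- For each $0\le\ell<L$, copy every tuple whose $K$-values share their first $\ell$ bits and have next bit $i$ on the variables of $K_i$. Set $Z$ to this common prefix.
- If no arc of $K$ is strict, also copy every tuple whose $K$-values are all equal. Set $Z$ to this full string.

Other relations are unchanged. If the chosen tuples agree on $Z$, all deleted comparisons hold. Conversely, take a solution of $F\wedge\Gamma$. If its $K$-values are all equal, no arc of $K$ is strict, and the solution survives for every split. Otherwise, the bit after their longest common prefix defines a split for which it survives.

*Backward.* Take a database for the query obtained from a split $(K_0,K_1)$. Replace its point values by their ranks in $\{0,\dots,n-1\}$. In a tuple with $Z$-value $z$, replace the value $x$ of each $X\in K_i$ by $(2z+i)n+x$.

Let $M$ exceed the sum, over all atoms, of their largest absolute $s_0$-weight. For each $X\in K$, fix an atom $a(X)$ containing it. For each arc $X\to Y$ of $K$, add $Mz$ to the $s_0$-weight of every tuple of $a(Y)$, and subtract $Mz$ from that of every tuple of $a(X)$. Here $z$ is the tuple's own $Z$-value. Finally, drop the column $Z$.

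A solution of the split query gives a solution of $F\wedge\Gamma$. The added weights cancel, the comparisons inside $K_0$ and $K_1$ are preserved, and those from $K_0$ to $K_1$ hold strictly.

Conversely, take a solution of $F\wedge\Gamma$ and preimages of its tuples. The encoding is injective, so the preimages containing $X\in K$ agree on $X$ and have a common $Z$-value $z(X)$. Each arc $X\to Y$ of $K$ forces $z(X)\le z(Y)$. The total $s_0$-weight is the original total plus
$$M\sum_{X\to Y\text{ in }K}\big(z(Y)-z(X)\big).$$
The original total exceeds $-M$, and the new total is at most zero. So every term of this sum vanishes. Since $K$ is weakly connected, the preimages agree on $Z$. Their original weights satisfy all inequalities, and the remaining comparisons hold for their original values. They therefore form a solution of the split query. ∎
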